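# DEPENDENCE ON THE INDEX PARTITION IN GENERALIZED SECOND ORDER SYMMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized second order symmetric dual programs of Kim, Lee and Lee split the variables into a Wolfe part and a Mond-Weir part. We determine how duality can depend on this partition, for a fixed weight vector and at least two variables on each side. The weighted duality gaps obey only one relation, namely that the Wolfe gap is the largest: all finite non-negative gaps satisfying it occur for smooth strongly convex-concave kernels. Suppose, in contrast, that there is a Kuhn-Tucker point with positive dual slack and non-singular Hessian, at which the differences of the $k$ objective gradients are linearly independent and the third derivative does not vanish on their orthogonal complement. Then weak duality holds for at most $2^{k+1}-1$ of the $2^n$ partitions in the dual program. For programs with non-negativity constraints, we characterize the families of partitions that occur in this case, and the bound is attained whenever $n\geqq k+1$.

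*Mathematics Subject Classification*: 90C29, 90C46.

*Key words and phrases*: Multiobjective programming, Second order symmetric duality, Mixed type duality, Duality gap.

## 1. Introduction

Symmetric dual programs go back to Dorn [5] and Dantzig et al. [4], whose models are of Wolfe type: the complementarity term is placed in the objective. Mond and Weir [15] moved this term into the constraints, and Mond and Schechter [14] added support functions to both models. Mixed duals, which divide the term between the objective and the constraints, were studied for multiobjective programs by Xu [17]. The first order Wolfe and Mond-Weir duals were compared by Giannessi and Mastroeni [6] and by Boţ and Grad [3].

Second order duals are due to Mangasarian [10]. Their symmetric versions were given by Mond [13] and by Bector and Chandra [2], and were extended to nondifferentiable programs by Hou and Yang [8] and Yang et al. [18]. The symmetric duality theorems rest on second order generalized convexity, many forms of which were later characterized intrinsically by Zălinescu [19].

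Kim, Lee and Lee [9] combined the two second order types in a multiobjective model with one primal program for each subset of $\{1,\dots,m\}$ and one dual program for each subset of $\{1,\dots,n\}$. Agarwal et al. [1] treated a related mixed model. These papers fix a partition and give sufficient conditions for duality. The weak duality assumptions of [9] do not involve the partition at all. Likewise, in the first order convex-concave case with non-negativity constraints, every partition gives weak duality.

In this paper we ask: *for a given kernel, which families of partitions can be the ones for which second order duality holds?* We know of no earlier study of this question. The answer has two parts.

First, for $n,m\geqq2$, the Wolfe partition has the largest gap and there is no further restriction, even for smooth strongly convex-concave kernels (Theorem 3.1).

Second, this freedom disappears at a Kuhn-Tucker point satisfying the derivative conditions of Definition 3.3. If the dual slack there is positive, at most $2^{k+1}-1$ dual partitions give weak duality, however large $n$ is. For one objective the bound is three. For a general slack, the same bound holds for the restrictions of the partitions to its support (Theorem 3.3). The reason is that a partition giving weak duality must, apart from an exceptional case, supply a linear factor of a fixed cubic form. With non-negativity constraints and $n\geqq2$, every family allowed by this argument occurs (Theorem 3.4).

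Section 2 contains notation and three lemmas. The programs and the main theorems are in Section 3. Section 4 treats the Mond-Weir and Wolfe cases and gives examples.

## 2. Preliminaries

For vectors, $x\leqq u$ and $x<u$ are understood componentwise, and $x\le u$ means that $x\leqq u$ and $x\neq u$. The Euclidean norm is $|\cdot|$, the identity matrix is $\mathrm{Id}$, and $\preceq$ is the positive semidefinite order. The support function of a nonempty compact convex set $C$ is $s(x|C)=\max\{x^Tz:z\in C\}$.

Let $N=\{1,\dots,n\}$, $M=\{1,\dots,m\}$, $\mathbf 1=(1,\dots,1)^T\in\mathbb R^n$ and $e=(1,\dots,1)^T\in\mathbb R^k$. For an index set $L$, the vector $u_L$ is obtained from $u$ by replacing the coordinates outside $L$ with zeros. Thus $\mathbf 1_L$ is the indicator vector of $L$.

**Definition 2.1.** Let $\varphi\in C^2(\mathbb R^n)$ and $L\subset N$. For $u,r\in\mathbb R^n$, put $a=\nabla\varphi(u)+\nabla^2\varphi(u)r$. The pair $(u,r)$ is *$L$-feasible* for $\varphi$ if $a\geqq0$ and $u_L^Ta\leqq0$. We write
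$$\Gamma^\varphi_L(u,r)=\varphi(u)-u_{N\setminus L}^Ta-\tfrac12r^T\nabla^2\varphi(u)r,$$
$$Q_u\varphi(x)=\varphi(u)+\nabla\varphi(u)^T(x-u)+\tfrac12(x-u)^T\nabla^2\varphi(u)(x-u).$$

Expanding the quadratic term gives, for every $x$,
$$Q_u\varphi(x)=\Gamma^\varphi_L(u,r)+(x-u_L)^Ta+\tfrac12(x-u-r)^T\nabla^2\varphi(u)(x-u-r).\tag{1}$$

**Lemma 2.1.**

(i) *If $\varphi$ is convex and $(u,r)$ is $L$-feasible, then $\Gamma_L^\varphi(u,r)\leqq Q_u\varphi(\tau u_L)$ for all real $\tau\leqq1$.*

(ii) *If the gradient $a$ of $Q_u\varphi$ at $0$ satisfies $a\geqq0$ and $u_L^Ta=0$, then $(u,-u)$ is $L$-feasible and $\Gamma_L^\varphi(u,-u)=Q_u\varphi(0)$.*

*Proof.* For (i), put $x=\tau u_L$ in (1); the last two terms are non-negative. For (ii), note that $a=\nabla\varphi(u)-\nabla^2\varphi(u)u$, and put $x=0$, $r=-u$ in (1). ∎

**Definition 2.2.** Let $n\geqq k$. A family $\mathcal F$ of subsets of $N$ is *$k$-admissible* if $\emptyset\notin\mathcal F$ and there are a $(k-1)$-dimensional subspace $U\subset\mathbb R^n$ and $k$-dimensional subspaces $W_1,W_2,W_3\supset U$, not necessarily distinct, such that
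$$\mathbf 1_L\in W_1\cup W_2\cup W_3\quad\text{for all }L\in\mathcal F.$$

A $k$-dimensional subspace contains at most $2^k$ vertices of the cube; see Odlyzko [16], and [7, 11] for finer results on one subspace. We need the sharp bound for three subspaces through a common $U$.

**Lemma 2.2.** *A $k$-admissible family has at most $2^{k+1}-1$ members. This number is attained whenever $n\geqq k+1$.*

*Proof.* Call a subspace $W$ rational if it is spanned by integer vectors. The group $W\cap\mathbb Z^n$ is free of some rank $j\leqq\dim W$, with equality exactly when $W$ is rational. Since $W\cap2\mathbb Z^n=2(W\cap\mathbb Z^n)$, its image $\overline W$ in $(\mathbb Z/2\mathbb Z)^n$ has $2^j$ elements. Reduction modulo 2 is injective on $\{0,1\}^n$, and the zero vector is excluded by $\emptyset\notin\mathcal F$. It therefore suffices to show that $\bigcup_i\overline W_i$ has at most $2^{k+1}$ elements.

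Discard repetitions among the $W_i$. If at most one of them is rational, the union has at most $2^k+2\cdot2^{k-1}=2^{k+1}$ elements. If two are rational, so is their intersection $U$. Then every $\overline W_i$ contains the $2^{k-1}$ elements of $\overline U$, and the union has at most $2^{k-1}+3(2^k-2^{k-1})=2^{k+1}$ elements.

For equality, let $U$ be spanned by the first $k-1$ coordinate vectors, and obtain the $W_i$ by adjoining $\mathbf 1_{\{k\}}$, $\mathbf 1_{\{k+1\}}$ and $\mathbf 1_{\{k,k+1\}}$, respectively. This shows that the nonempty subsets of $\{1,\dots,k+1\}$ form a $k$-admissible family. ∎

The next lemma is our main construction. We change the Hessian of a convex function near finitely many points, using the familiar device of a logarithmic cut-off. Each change affects the optimal value only for one chosen partition and for the Wolfe partition.

**Lemma 2.3.** *Let $n\geqq2$ and $g=\mathbf 1/(2\sqrt n)$. There is $\gamma_0>0$, depending only on $n$, with the following property. If $g_0\in\{0,g\}$ and $\gamma:2^N\to\mathbb R$ satisfies $0\leqq\gamma(L)\leqq\gamma(\emptyset)\leqq\gamma_0$ for all $L$, then there is $\varphi\in C^\infty(\mathbb R^n)$ such that*

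(i) *$\varphi(0)=0$, $\nabla\varphi(0)=g_0$, and $\nabla^2\varphi\succeq\frac12\mathrm{Id}$ everywhere;*

(ii) *for every $L$, the maximum of $\Gamma_L^\varphi$ over the $L$-feasible pairs is $\gamma(L)$, and if $\gamma(L)>0$ it is attained with $|u|>1$;*

(iii) *on the closed unit ball, $\varphi(u)-g_0^Tu$ is even and $Q_u\varphi(0)\leqq-\kappa|u|^4$ for some $\kappa>0$.*

*Proof.* **Step 1: directions.** The hyperplanes $\mathbf 1_{L'}^\perp$, $L'\ne\emptyset$, are distinct. Hence for each $L\subset N$ there is a unit vector $\xi^L$ with
$$\mathbf 1_L^T\xi^L=0,\qquad \mathbf 1_{L'}^T\xi^L\ne0\ \text{ for }L'\notin\{\emptyset,L\},\qquad \mathbf 1^T\xi^L\geqq0 .$$
These vectors are pairwise distinct. Let $2\sigma$ be the least of the numbers $|g^T(\xi^L)_{L'}|$ with $L'\notin\{\emptyset,L\}$. Then $0<\sigma\leqq1/4$. Put $\gamma_0=\sigma^2/16$.

**Step 2: a base function.** For $\rho>0$, let $\omega(t)$ be proportional to $\exp(-\rho/(1-t^2))$ on $(-1,1)$ and zero elsewhere, with $\int_0^1\omega=1$. The number $c=\int_0^1t\omega(t)\,dt$ tends to $1/2$ as $\rho\to0$. Fix $\rho$ so that
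$$c+\gamma(L)>\tfrac12\quad\text{whenever }\gamma(L)>0.\tag{2}$$
Define $\eta$ by $\eta''=\omega$ and $\eta(0)=\eta'(0)=0$. It is even, convex and analytic near $0$, and $\eta(t)=t-c$ for $t\geqq1$. Thus
$$\varphi_0(x)=g_0^Tx+\tfrac12|x|^2+\eta(|x|)$$
is smooth and $\nabla^2\varphi_0\succeq\mathrm{Id}$.

We have $Q_u\varphi_0(0)=\psi(|u|)$, where $\psi=\eta-t\eta'+\frac12t^2\omega$. Here $\psi(0)=0$, $\psi(t)=-c$ for $t\geqq1$, and
$$\psi'(t)=\tfrac12t^2\omega'(t)=-\frac{\rho t^3\omega(t)}{(1-t^2)^2}\qquad(0<t<1).$$
So $\psi(t)/t^4$ is negative for $t>0$ and has a negative limit at $0$. Consequently, for some $\kappa>0$,
$$Q_u\varphi_0(0)\leqq0\ \text{ for all }u,\qquad Q_u\varphi_0(0)\leqq-\kappa|u|^4\ \text{ for }|u|\leqq1.\tag{3}$$
For $|u|>1$ and $\hat u=u/|u|$, direct differentiation gives
$$Q_u\varphi_0(x)=-c+(g_0+\hat u)^Tx+\tfrac12x^T\nabla^2\varphi_0(u)x,\qquad\nabla^2\varphi_0(u)\preceq2\,\mathrm{Id}.\tag{4}$$

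**Step 3: a cut-off.** Choose a smooth $\vartheta:\mathbb R\to[0,1]$, equal to $1$ near $-\infty$ and to $0$ near $+\infty$, with $-1/24\leqq\vartheta'\leqq0$. After a translation, $\int_0^\infty\vartheta(\log t)\,dt=1$. Define $\theta$ on $[0,\infty)$ by $\theta(0)=-1$ and $\theta'(t)=\vartheta(\log t)$. Then $\theta(t)=t-1$ near $0$, $\theta$ vanishes on some interval $[t_0,\infty)$, and
$$\theta(t)\leqq t-1,\qquad0\leqq\theta'\leqq1,\qquad-\tfrac1{24}\leqq t\theta''(t)\leqq0.\tag{5}$$

**Step 4: local changes.** Let $\delta>0$. For each $L$ with $\gamma(L)>0$, write $\xi=\xi^L$ and $d=\xi+g_0-g$. Then $1/2\leqq\xi^Td\leqq1$ and $|d|\leqq3/2$. Put
$$R=\frac{2(c+\gamma(L)+\delta)}{\xi^Td},\qquad P=\frac1R\Big(\frac{dd^T}{\xi^Td}+\mathrm{Id}-\xi\xi^T\Big).$$
By (2), $R>1$. The matrix $P$ is positive definite, $P\preceq6\,\mathrm{Id}$, and $P(R\xi)=d$. Hence
$$q(x):=\tfrac12(x-R\xi)^TP(x-R\xi)=c+\gamma(L)+\delta-d^Tx+\tfrac12x^TPx.\tag{6}$$
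The smooth function $\chi_L=\delta\,\theta(q/\delta)$ is supported in the ellipsoid $E_L=\{q\leqq t_0\delta\}$. As $\delta\to0$, this ellipsoid shrinks to a positive multiple of $\xi^L$ of norm greater than $1$. Fix $\delta$ so small that the $E_L$ are pairwise disjoint, miss the closed unit ball, and satisfy
$$|(g+\hat u-\xi^L)^T\hat u_{L'}|\geqq\sigma\qquad(u\in E_L,\ L'\notin\{\emptyset,L\}).\tag{7}$$
Define $\varphi=\varphi_0+\sum_{\gamma(L)>0}\chi_L$.

The Cauchy-Schwarz inequality gives $\nabla q\nabla q^T\preceq2qP$. With $t=q/\delta$, (5) yields
$$\nabla^2\chi_L=\theta'(t)P+\delta^{-1}\theta''(t)\nabla q\nabla q^T\succeq2t\theta''(t)P\succeq-\tfrac12\mathrm{Id}.$$
The supports are disjoint and $\varphi=\varphi_0$ near the closed unit ball. Together with (3), this proves (i) and (iii).

**Step 5: the maxima.** Let $u\in E_L$ and $|x|\leqq1$. Then $q(x)>q(u)$. With $t=q(u)/\delta$, (5) gives
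$$Q_u\chi_L(x)=\delta\theta(t)+\theta'(t)\big(q(x)-q(u)\big)+\frac{\theta''(t)}{2\delta}\big(\nabla q(u)^T(x-u)\big)^2\leqq q(x)-\delta .$$
Adding (4) and using (6), we obtain
$$Q_u\varphi(x)\leqq\gamma(L)+(g+\hat u-\xi^L)^Tx+4|x|^2.\tag{8}$$

Now let $(u,r)$ be $L'$-feasible. We apply Lemma 2.1(i) in three cases.

- If $u$ lies in no $E_L$, then $\tau=0$ and (3) give $\Gamma^\varphi_{L'}(u,r)\leqq0$.
- If $u\in E_L$ and $L'\in\{\emptyset,L\}$, then $\tau=0$ and (8) give $\Gamma^\varphi_{L'}(u,r)\leqq\gamma(L)\leqq\gamma(L')$.
- If $u\in E_L$ and $L'\notin\{\emptyset,L\}$, take $\tau=\pm\sigma/(8|u|)$, with the sign that makes the linear term of (8) negative at $x=\tau u_{L'}$. By (7),
$$\Gamma^\varphi_{L'}(u,r)\leqq\gamma(L)-\sigma^2/8+\sigma^2/16\leqq0.$$

Thus $\Gamma^\varphi_{L'}(u,r)\leqq\gamma(L')$ in every case.

If $\gamma(L)=0$, the bound is attained at $u=r=0$. If $\gamma(L)>0$, take $u=R\xi^L$, near which $\chi_L=q-\delta$. By (4) and (6), $Q_u\varphi$ has value $\gamma(L)$ and gradient $g$ at $0$. Since $u_L^Tg=0$, Lemma 2.1(ii) completes the proof. ∎

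## 3. Generalized Second Order Symmetric Duality

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ be of class $C^3$. Let $B_i\subset\mathbb R^n$ and $C_i\subset\mathbb R^m$, $i=1,\dots,k$, be nonempty compact convex sets, and let $s(x|B)$ and $s(v|C)$ be the vectors of their support functions. As in the weak duality theorem of [9], the two programs share one weight vector. We fix this vector $\lambda>0$, with $\lambda^Te=1$, and write $f_\lambda=\lambda^Tf$. For $J\subset M$ and $L\subset N$, consider

$$\begin{array}{lll}
(GMP)_J&\text{Minimize}&K_J(x,y,w,p)=f(x,y)+s(x|B)\\
&&\qquad-\big[y^Tw-y_{M\setminus J}^Tb+\tfrac12p^T\nabla_{yy}f_\lambda(x,y)p\big]e\\
&\text{subject to}&b:=w-\nabla_yf_\lambda(x,y)-\nabla_{yy}f_\lambda(x,y)p\geqq0,\\
&&y_J^Tb\leqq0,\quad w\in\bigcap_iC_i,\quad x\in X,\\[8pt]
(GMD)_L&\text{Maximize}&G_L(u,v,z,r)=f(u,v)-s(v|C)\\
&&\qquad+\big[u^Tz-u_{N\setminus L}^Ta-\tfrac12r^T\nabla_{xx}f_\lambda(u,v)r\big]e\\
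&\text{subject to}&a:=z+\nabla_xf_\lambda(u,v)+\nabla_{xx}f_\lambda(u,v)r\geqq0,\\
&&u_L^Ta\leqq0,\quad z\in\bigcap_iB_i,\quad v\in Y.
\end{array}$$

For $(X,Y)=(\mathbb R^n,\mathbb R^m)$ these are the programs of [9], written with the slack vectors $a$ and $b$; our $L$ is the index set called $B$ there. We also allow the classical non-negativity constraints $(X,Y)=(\mathbb R^n_+,\mathbb R^m_+)$. For the standard functional $F_{x,u}(a)=(x-u)^Ta$, assumption (iii) of [9, Theorem 3.1] is precisely $x\geqq0$. Theorems 3.1-3.3 below hold for both choices of $(X,Y)$.

**Definition 3.1.** *Weak duality holds for $(J,L)$* if there are no feasible points of $(GMP)_J$ and $(GMD)_L$ with $K_J\le G_L$.

**Definition 3.2.** A *Kuhn-Tucker point* is a point $(\bar x,\bar y,\bar z,\bar w)$ with
$$\bar z\in\textstyle\bigcap_iB_i,\quad\bar w\in\bigcap_iC_i,\quad s(\bar x|B)=(\bar x^T\bar z)e,\quad s(\bar y|C)=(\bar y^T\bar w)e,$$
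whose slacks $\bar a=\bar z+\nabla_xf_\lambda(\bar x,\bar y)$ and $\bar b=\bar w-\nabla_yf_\lambda(\bar x,\bar y)$ satisfy
$$\bar x,\ \bar y,\ \bar a,\ \bar b\geqq0,\qquad\bar x^T\bar a=\bar y^T\bar b=0.$$

With $p=0$ and $r=0$, such a point gives a feasible solution of each of the programs. All have the objective vector $\bar K=f(\bar x,\bar y)+(\bar x^T\bar z-\bar y^T\bar w)e$. Whenever weak duality holds, these solutions are efficient, so strong duality holds as well. We define the *gaps*
$$\alpha(J)=\lambda^T\bar K-\inf\lambda^TK_J,\qquad\beta(L)=\sup\lambda^TG_L-\lambda^T\bar K,$$
where the extrema are taken over the feasible sets. They measure how far the second order programs overshoot the Kuhn-Tucker value.

**Theorem 3.1.** (Prescribed Gaps) *If a Kuhn-Tucker point exists, then for all $J$ and $L$,*
$$0\leqq\alpha(J)\leqq\alpha(\emptyset),\qquad0\leqq\beta(L)\leqq\beta(\emptyset).\tag{9}$$
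*Conversely, let $n,m\geqq2$, let $B_i=\{0\}$ and $C_i=\{0\}$, and let $\alpha:2^M\to\mathbb R$ and $\beta:2^N\to\mathbb R$ satisfy (9). Then there is $f\in C^\infty$, with each $f_i$ strongly convex in $x$ and strongly concave in $y$, for which the origin is a Kuhn-Tucker point with gaps $\alpha$ and $\beta$. For this $f$, weak duality holds for $(J,L)$ if and only if $\alpha(J)=\beta(L)=0$.*

*Proof.* The gaps are non-negative because $\bar K$ is an objective value of every program. A feasible point of $(GMD)_L$ is feasible for $(GMD)_\emptyset$, and there
$$G_\emptyset=G_L-(u_L^Ta)e\geqq G_L.\tag{10}$$
In the same way $K_\emptyset=K_J+(y_J^Tb)e\leqq K_J$. This proves (9).

Multiplying a function by a positive constant preserves $L$-feasibility and multiplies $\Gamma_L$ by that constant. So Lemma 2.3 with $g_0=0$, applied to a small multiple of $\beta$ and then rescaled, gives a smooth strongly convex $\varphi$ on $\mathbb R^n$ with $\min\varphi=\varphi(0)=0$ and $\max\Gamma_L^\varphi=\beta(L)$ for all $L$. Obtain $\tilde\varphi$ on $\mathbb R^m$ from $\alpha$ in the same way, and put $f(x,y)=(\varphi(x)-\tilde\varphi(y))e$.

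The origin is a Kuhn-Tucker point with $\bar K=0$. The slack constraints say that $(y,p)$ is $J$-feasible for $\tilde\varphi$ and $(u,r)$ is $L$-feasible for $\varphi$. Moreover,
$$K_J=\big(\varphi(x)-\Gamma_J^{\tilde\varphi}(y,p)\big)e,\qquad G_L=\big(\Gamma_L^\varphi(u,r)-\tilde\varphi(v)\big)e.$$
Hence the least value of $K_J$ is $-\alpha(J)e$ and the greatest value of $G_L$ is $\beta(L)e$. ∎

In particular, given any families $\mathcal J$ and $\mathcal L$ of nonempty subsets of $M$ and $N$, there is a kernel for which weak duality holds exactly on $\mathcal J\times\mathcal L$. These kernels have zero third derivative at the Kuhn-Tucker point. We now turn to the opposite case.

**Definition 3.3.** A Kuhn-Tucker point is *regular* if, at $(\bar x,\bar y)$,

(i) $\nabla_{xx}f_\lambda$ is non-singular, and

(ii) the vectors $\nabla_x(f_i-f_k)$, $i=1,\dots,k-1$, are linearly independent.

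Let $U$ be the span of these vectors, and define the cubic form
$$T(h)=\frac{d^3}{dt^3}f_\lambda(\bar x+th,\bar y)\Big|_{t=0}.$$
A regular Kuhn-Tucker point is *nondegenerate* if

(iii) $T$ does not vanish identically on $U^\perp$.

Conditions (i) and (ii) follow from assumptions (i) and (iii) of the converse duality theorem [9, Theorem 3.3]. For $k=1$, condition (ii) is void and $U=\{0\}$.

**Theorem 3.2.** (Necessary Condition) *Let $(\bar x,\bar y,\bar z,\bar w)$ be a regular Kuhn-Tucker point and $L\subset N$. Suppose that no feasible point of $(GMD)_L$ has $G_L>\bar K$. If $\bar a_L=0$ or $\bar a_L\notin U$, then*
$$T(h)=0\quad\text{for all }h\in U^\perp\text{ with }\bar a_L^Th=0.$$

*Proof.* Suppose that $T(h)\neq0$ for such an $h$. Since $T$ is odd, we may assume $T(h)>0$. Consider the equations
$$(f_i-f_k)(u,\bar y)=(f_i-f_k)(\bar x,\bar y)\quad(i<k),\qquad\bar a_L^Tu=0,\tag{11}$$
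omitting the last one if $\bar a_L=0$. They hold at $u=\bar x$, because $\bar x_j\bar a_j=0$ for every $j$. Their gradients there are linearly independent and orthogonal to $h$. By the implicit function theorem, (11) has a curve of solutions $u=u(t)=\bar x+th+o(t)$.

Let $\varphi(x)=f_\lambda(x,\bar y)+\bar z^Tx$, so that $\nabla\varphi(\bar x)=\bar a$. For small $t$, put
$$r=\nabla^2\varphi(u)^{-1}\big(\bar a-\nabla\varphi(u)\big).$$
The point $(u,\bar y,\bar z,r)$ has slack $\bar a$, and $u_L^T\bar a=0$. It is therefore feasible for $(GMD)_L$. Taylor's formula for $\nabla\varphi$ gives $\bar x-u-r=O(t^2)$.

Apply (1) with $x=\bar x$, where the middle term vanishes, and then Taylor's formula for $\varphi$ at $u$. We get
$$\begin{aligned}
\lambda^T(G_L-\bar K)&=\Gamma_L^\varphi(u,r)-\varphi(\bar x)\\
&=Q_u\varphi(\bar x)-\varphi(\bar x)+O(t^4)=\tfrac16t^3T(h)+o(t^3).
\end{aligned}$$
This is positive for small $t>0$. The vector $G_L-\bar K$ differs from $f(u,\bar y)-f(\bar x,\bar y)$ by a multiple of $e$, so by (11) all its components are equal. Hence $G_L>\bar K$, a contradiction. ∎

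**Theorem 3.3.** (Number of Partitions) *Suppose that there is a nondegenerate Kuhn-Tucker point, and put $S=\{j:\bar a_j>0\}$. Let $\mathcal L$ be the family of all $L\subset N$ such that weak duality holds for $(J,L)$ for at least one $J$. Then the family $\{L\cap S:L\in\mathcal L\}$ is $k$-admissible. In particular, if $\bar a>0$, then $\mathcal L$ is $k$-admissible and*
$$|\mathcal L|\leqq2^{k+1}-1.$$

*Proof.* Since $U^\perp\ne\{0\}$, we have $n\geqq k$. Let $L\in\mathcal L$. As $\bar K$ is an objective value of every primal program, no feasible point of $(GMD)_L$ has $G_L>\bar K$. If $\bar a_L=0$, Theorem 3.2 would give $T=0$ on $U^\perp$. Thus $L\cap S\neq\emptyset$.

Suppose that $\bar a_L\notin U$. Then $h\mapsto\bar a_L^Th$ is a nonzero linear form on $U^\perp$. By Theorem 3.2, the cubic $T|_{U^\perp}$ vanishes on its kernel and is therefore divisible by it. A nonzero cubic has at most three pairwise non-proportional linear factors. Also, two vectors outside $U$ give proportional forms on $U^\perp$ exactly when they span the same subspace together with $U$.

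It follows that there are $k$-dimensional subspaces $W_1,W_2,W_3\supset U$ whose union contains $\bar a_L$ for every $L\in\mathcal L$, including those with $\bar a_L\in U$.

Let $\Delta$ be the invertible diagonal matrix with entries $1/\bar a_j$ for $j\in S$ and $1$ for $j\notin S$. Then $\Delta\bar a_L=\mathbf 1_{L\cap S}$, so the subspaces $\Delta U$ and $\Delta W_i$ satisfy Definition 2.2. Lemma 2.2 gives the bound. ∎

**Theorem 3.4.** (Converse) *Let $n\geqq\max\{k,2\}$, $X=\mathbb R^n_+$, $Y=\mathbb R^m_+$, $B_i=\{0\}$ and $C_i=\{0\}$. For every $k$-admissible family $\mathcal F$ there is $f\in C^\infty$, with each $f_i$ strongly convex in $x$ and strongly concave in $y$, such that*

(i) *the origin is a nondegenerate Kuhn-Tucker point with $\bar a>0$, and*

(ii) *for every $J$, weak duality holds for $(J,L)$ if and only if $L\in\mathcal F$.*

*Consequently, for these programs the bound $2^{k+1}-1$ is attained whenever $n\geqq k+1$.*

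*Proof.* **Step 1: the kernel.** Take $U$ and $W_j$ as in Definition 2.2, and write $W_j=U+\mathbb R\nu_j$ with $0\ne\nu_j\in U^\perp$. Put
$$\pi(x)=(\nu_1^Tx)(\nu_2^Tx)(\nu_3^Tx).$$
Let $\gamma$ be any function allowed in Lemma 2.3 whose zero set is $\mathcal F$. Since $\emptyset\notin\mathcal F$, one choice is $\gamma=\gamma_0$ outside $\mathcal F$. Let $\varphi$ be given by that lemma with $g_0=g$.

Let $\Pi$ be the orthogonal projection onto $U$, and let $\Lambda$ be a linear isomorphism from $U$ onto $\lambda^\perp\subset\mathbb R^k$. Choose a smooth $\zeta$ with $\zeta(x)=1$ for $|x|\leqq1/2$ and $\zeta(x)=0$ for $|x|\geqq1$. Define
$$\tilde\pi(x)=\zeta(2x)\pi(x),\qquad\varphi_\varepsilon=\varphi+\varepsilon\tilde\pi,\qquad\Psi(x)=\zeta(x)\,\Lambda\Pi\big(x-|x|^2\mathbf 1\big),$$
$$f(x,y)=\big(\varphi_\varepsilon(x)-\tfrac12|y|^2\big)e+\mu\Psi(x).$$
Fix $\mu>0$ so small that $\mu\nabla^2\Psi_i\succeq-\frac18\mathrm{Id}$ and $g+\mu\nabla\Psi_i(0)\geqq0$ for every $i$. We consider only $\varepsilon\in(0,1]$ with $\varepsilon\nabla^2\tilde\pi\succeq-\frac18\mathrm{Id}$. Then $\varphi_\varepsilon$ and all $\varphi_\varepsilon+\mu\Psi_i$ are strongly convex.

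We have $f_\lambda=\varphi_\varepsilon(x)-\frac12|y|^2$. So the origin is a Kuhn-Tucker point with $\bar a=g>0$, $\bar K=0$ and non-singular $\nabla_{xx}f_\lambda$.

A vector $h$ is orthogonal to all $\nabla_x(f_i-f_k)(0,0)$ exactly when $\Lambda\Pi h\in\mathbb Re\cap\lambda^\perp=\{0\}$, that is, when $h\in U^\perp$. These $k-1$ gradients thus form a basis of $U$. Finally, Lemma 2.3(iii) gives $T=6\varepsilon\pi$, which on $U^\perp$ is a product of three nonzero linear forms. This proves (i).

**Step 2: reduction to the dual.** Put $\tilde\varphi(y)=\frac12|y|^2$. Then
$$K_J=\big(\varphi_\varepsilon(x)-\Gamma_J^{\tilde\varphi}(y,p)\big)e+\mu\Psi(x),$$
$$G_L=\big(\Gamma_L^{\varphi_\varepsilon}(u,r)-\tfrac12|v|^2\big)e+\mu\Psi(u).\tag{12}$$
At feasible points, Lemma 2.1(i) gives $\Gamma_J^{\tilde\varphi}(y,p)\leqq Q_y\tilde\varphi(0)=0$. Each convex function $\varphi_\varepsilon+\mu\Psi_i$ vanishes at $0$ and has a non-negative gradient there, so it is non-negative on $\mathbb R^n_+$. Hence $K_J\geqq0$, and the value $0$ is attained. Therefore weak duality holds for $(J,L)$ exactly when no feasible point of $(GMD)_L$ has $G_L\in\mathbb R^k_+\setminus\{0\}$.

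If $L\notin\mathcal F$, take $v=0$ and the maximizing pair of Lemma 2.3(ii), which has $|u|>1$. Both $\tilde\pi$ and $\Psi$ vanish near $u$. So $G_L=\gamma(L)e>0$, and weak duality fails.

**Step 3: an estimate for $L\in\mathcal F$.** Below, $D$ denotes positive constants independent of $\varepsilon$ and of the feasible point. We claim that, for all small $\varepsilon$,
$$\Gamma_L^{\varphi_\varepsilon}(u,r)\leqq D\varepsilon|\Psi(u)|\tag{13}$$
for all $L\in\mathcal F$ and all pairs $(u,r)$ that are $L$-feasible for $\varphi_\varepsilon$.

If $|u|>1/2$, then $\varphi_\varepsilon=\varphi$ near $u$, and the left side is at most $\gamma(L)=0$. So let $|u|\leqq1/2$, and put
$$\ell=\mathbf 1_L^Tu,\qquad u'=\Pi\big(u-|u|^2\mathbf 1\big).$$
Since $\Psi(u)=\Lambda u'$, we have $|u'|\leqq D|\Psi(u)|$. We first show that
$$|\pi(u)|\leqq D\big(|u||\ell|+|\Psi(u)|+|u|^4\big).\tag{14}$$
If $\mathbf 1_L\notin U$, then $\mathbf 1_L-\Pi\mathbf 1_L$ is a nonzero multiple of some $\nu_j$. Hence
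$$|\nu_j^Tu|\leqq D(|\ell|+|\Pi u|)\leqq D(|\ell|+|u'|+|u|^2).$$
The other two factors of $\pi(u)$ contribute at most $D|u|^2$, which gives (14). If $\mathbf 1_L\in U$, then $\mathbf 1_L^Tu'=\ell-|L||u|^2$. As $L\ne\emptyset$, this gives $|u|^2\leqq|\ell|+D|u'|$, and (14) follows from $|\pi(u)|\leqq D|u|^3$.

By Euler's identity, $Q_u\pi(0)=\pi(u)-3\pi(u)+3\pi(u)=\pi(u)$. Thus $Q_u\tilde\pi(0)$ equals $\pi(u)$ for $|u|<1/4$, and it is bounded for $1/4\leqq|u|\leqq1/2$. By Lemma 2.3(iii) and (14),
$$Q_u\varphi_\varepsilon(0)\leqq-\kappa|u|^4+D\varepsilon\big(|u||\ell|+|\Psi(u)|+|u|^4\big).$$
By Taylor's formula, the gradient of $Q_u\varphi_\varepsilon$ at $0$ differs from $g$ by at most $D|u|^2$. Its Hessian has norm at most $D$. Apply Lemma 2.1(i) with $\tau=-\sqrt\varepsilon\,|u|\operatorname{sgn}\ell$. Since $g^Tu_L=\ell/(2\sqrt n)$, we obtain
$$\begin{aligned}
\Gamma_L^{\varphi_\varepsilon}(u,r)&\leqq Q_u\varphi_\varepsilon(0)+\tau g^Tu_L+D|\tau||u|^3+D\tau^2|u|^2\\
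&\leqq\big(D\sqrt\varepsilon-\kappa\big)|u|^4+\Big(D\varepsilon-\frac{\sqrt\varepsilon}{2\sqrt n}\Big)|u||\ell|+D\varepsilon|\Psi(u)|.
\end{aligned}$$
The first two coefficients are negative for small $\varepsilon$. This proves (13).

**Step 4: weak duality for $L\in\mathcal F$.** Suppose that a feasible point has $G_L\in\mathbb R_+^k\setminus\{0\}$, and put $t=\lambda^TG_L>0$. By (12),
$$G_L=te+\mu\Psi(u),\qquad t\leqq\Gamma_L^{\varphi_\varepsilon}(u,r).$$
The $i$-th component of $G_L$ lies in $[0,t/\lambda_i]$, so $\mu|\Psi(u)|\leqq Dt$. Now (13) gives $t\leqq D\varepsilon t/\mu$. This is impossible once $\varepsilon$ is small enough, which proves (ii). The last assertion follows from Lemma 2.2. ∎

**Remark 3.1.** Changing the sign of $f$ and interchanging the roles of $(x,B)$ and $(y,C)$ exchanges the two programs. Hence Theorems 3.2-3.4 have counterparts for the primal partition $J$, with derivatives taken in $y$.

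## 4. Special Cases

We apply the results to the two classical partitions and to programs with one objective.

### 4.1. Mond-Weir Type Symmetric Duality

The Mond-Weir pair corresponds to $J=M$ and $L=N$. If it satisfies weak duality and has a nondegenerate Kuhn-Tucker point, then Theorem 3.2 shows that $\bar a\ne0$, and that either $\bar a\in U$ or the form $\bar a^Th$ divides $T$ on $U^\perp$.

This partition has no privileged position among the nonempty ones. For $n\geqq k$, every family consisting of one nonempty set is $k$-admissible, so Theorem 3.4 gives the following.

**Corollary 4.1.** *In the setting of Theorem 3.4, let $\emptyset\ne L_0\subset N$. There is a smooth strongly convex-concave kernel with a nondegenerate Kuhn-Tucker point for which $(GMD)_{L_0}$ is the only one of the $2^n$ duals that satisfies weak duality.*

For $L_0\neq N$, both classical duals fail and a mixed one succeeds. Thus none of the mixed duals is made redundant by the others.

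### 4.2. Wolfe Type Symmetric Duality

The Wolfe pair corresponds to $J=L=\emptyset$.

**Corollary 4.2.** *If weak duality holds for the Wolfe pair, then it holds for every $(J,L)$, and $T$ vanishes on $U^\perp$ at every regular Kuhn-Tucker point.*

*Proof.* The first assertion follows from (10) and its primal counterpart. The second is Theorem 3.2 with $L=\emptyset$. ∎

Hence a sufficient condition for weak duality that does not involve the partition can never hold in the presence of a nondegenerate Kuhn-Tucker point. The dual pairs of Theorem 3.4 lie outside the scope of all such conditions.

### 4.3. Remarks and Examples

(1) The dependence on the partition is a second order effect. Let $f_\lambda$ be convex-concave, let $X$ and $Y$ be the orthants, and impose $p=0$, $r=0$. The standard gradient inequality for convex functions (see [12]) gives, at feasible points,
$$\lambda^TG_L\leqq f_\lambda(x,v)+x^Tz-v^Tw\leqq\lambda^TK_J$$
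for all $J$ and $L$. This applies to every kernel constructed above.

(2) Let $k=1$ and $n\geqq2$, with non-negativity constraints. *A function $\beta:2^N\to\mathbb R$ is the dual gap function of a problem having a nondegenerate Kuhn-Tucker point with $\bar a>0$ if and only if $0\leqq\beta(L)\leqq\beta(\emptyset)$ for all $L$ and $\beta$ has at most three zeros.*

For necessity, use (9) and note that the proof of Theorem 3.3 applies to every $L$ with $\beta(L)=0$. For sufficiency, note that $\beta(\emptyset)>0$ because $2^n>3$, so the zero set $\mathcal F$ is $1$-admissible. After scaling, take $\gamma=\beta$ in the proof of Theorem 3.4, where now $\Psi=0$. The gaps for $L\in\mathcal F$ vanish by (13). For $L\notin\mathcal F$, feasible pairs with $|u|\leqq1/2$ have value at most $Q_u\varphi_\varepsilon(0)\leqq D\varepsilon$, and all other pairs are unaffected by $\varepsilon$. So the gap is $\gamma(L)$ for small $\varepsilon$.

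(3) Let $k=1$, and suppose that weak duality holds for $(J,L)$. At a regular Kuhn-Tucker point, Theorem 3.2 gives $\partial^3f/\partial x_i^3=0$ for every $i\notin L$. The matrix $\frac{\partial}{\partial x_i}\nabla_{xx}f$ then has a zero diagonal entry and is not definite. So assumption (iv) of [9, Theorem 3.3] cannot be met at such a point.

**Example 1.** Let $k=1$, $n\geqq3$, $B_1=\{0\}$, $C_1=\{0\}$ and
$$f(x,y)=\sum_{j=1}^n\exp(x_j)-\tfrac12|y|^2.$$
The origin is a nondegenerate Kuhn-Tucker point with $\bar a=\mathbf 1$ and $T(h)=\sum_jh_j^3$. If $L\ne N$, take $h=\mathbf 1_{\{j\}}$ with $j\notin L$. If $L=N$, take $h=(2,-1,-1,0,\dots,0)^T$. In both cases $\bar a_L^Th=0$ and $T(h)\neq0$. By Theorem 3.2, weak duality fails for all $2^{n+m}$ pairs $(J,L)$.

**Example 2.** Let $k=2$, $n=4$ and $U=\mathbb R\mathbf 1$. Obtain $W_1,W_2,W_3$ by adjoining $\mathbf 1_{\{1,2\}}$, $\mathbf 1_{\{1,3\}}$ and $\mathbf 1_{\{1,4\}}$, respectively. Their union contains $\mathbf 1_L$ for every $L$ of even size. For the programs with non-negativity constraints, Theorem 3.4 gives a strongly convex-concave kernel with a nondegenerate Kuhn-Tucker point and positive dual slack for which weak duality holds exactly when $|L|$ is $2$ or $4$. These seven partitions attain the bound of Theorem 3.3.
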